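# Undecidability and Uncomputable Weights in Asymptotic Multiple Objective Linear Programming with a Trend and Two Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we ask whether a single choice of weights can keep a given variable of a dynamic multiple objective linear program in use for all large times. Our costs are polynomials with rational coefficients in a trend $\kappa t$ and in the sines and cosines of $t$ and $\varphi t$, where $\varphi$ is the golden ratio and $\kappa=\sqrt5/\pi^2$. For such costs the question is undecidable, and in fact $\Sigma^0_2$-complete, already for two objectives over a fixed triangle. We determine exactly which collections of Turing degrees the successful weights can have. In particular, there is a program for which successful weights exist but none is computable. We transfer these results to an economy with three goods and two kinds of labor. Undecidability and uncomputable weights persist with four objectives under the assumption that makes the multiple objective optimal partition stabilize, and they persist with $\kappa$ replaced by $1$ if the number of objectives is unrestricted. Finally, over a constant polytope the question becomes decidable when the trend or either cycle is removed.

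**Keywords:** Multiple objective linear program, asymptotic programming, optimal partition, undecidability, computational economics

## 1 An Introduction to Sustaining Weights

A dynamic multiple objective linear program has the form

$$\text{MOLP}(t):\qquad \min_x\{C(t)x : A(t)x=b(t),\ x\ge 0\},$$

where $C(t)$ has $q$ rows. Its pareto optimal solutions are the optimal solutions of the programs

$$LP(w,t):\qquad \min_x\{w^TC(t)x : A(t)x=b(t),\ x\ge0\},$$

as the *weight* $w$ ranges over the strictly positive vectors. Let $B(w,t)$ be the set of indices $j$ such that $x_j>0$ in some optimal solution of $LP(w,t)$. This set and its complement form the optimal partition of $LP(w,t)$. The union $B^{\rm molp}(t)=\bigcup_w B(w,t)$ and its complement form the multiple objective optimal partition.

Asymptotic linear programming began with Jeroslow [10], who gave an algorithm for the long-term behavior of one objective when the data are rational functions. Hasfura-Buenaga, Holder, and Stuart [8] proved that the optimal partition stabilizes for a much wider class of data. Cayton and Holzer [3] extended this to $B^{\rm molp}(t)$ under the following hypothesis; see also [2].

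**Assumption 1.** *For all large $t$ the data are continuous, and each minor of*

$$\begin{bmatrix}A(t)&b(t)&0&0\\0&0&A^T(t)&C^T(t)\end{bmatrix}$$

*is either constant or free of zeros.*

This result allows the weight to change with $t$. Cayton and Holzer had hoped to work with one weight at a time. They introduced the time $T(w)$ at which the partition of $LP(w,t)$ stabilizes, and the sets $V^i$ of weights that share a limiting partition. They asked when $T$ is bounded and what the dimension of $V^i$ is. In their economic model the weights are wages, and the basic question about a fixed weight is whether it keeps a process running.

We say that $w$ **sustains** $x_j$ if $j\in B(w,t)$ for all sufficiently large $t$. The **sustaining problem** is to decide, from the data and $j$, whether some weight sustains $x_j$.

We study data that combine growth with two cycles. Throughout,

$$\varphi=\frac{1+\sqrt5}{2},\qquad \kappa=\frac{\sqrt5}{\pi^2},\qquad \tau=\kappa t .$$

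A **two-cycle function** is a polynomial with rational coefficients in $\tau$, $\cos t$, $\sin t$, $\cos\varphi t$, and $\sin\varphi t$. It is specified by finitely many rational numbers, and it solves a linear differential equation with constant coefficients.

We need a few notions from computability theory [15]. Two sequences or real vectors have the same (Turing) *degree* if each can be computed from the other. The degree of a weight $w$ is that of $w/(w_1+\dots+w_q)$. A **$\Sigma^0_2$ set** is a set of infinite binary sequences of the form

$$Z=\{\zeta:\text{ for some } k\in\mathbb N,\ R(k,\sigma)\text{ holds for every prefix }\sigma\text{ of }\zeta\},\tag{1}$$

where $R$ is primitive recursive. A decision problem is in $\Sigma^0_2$ if it has the form $\exists k\,\forall n$ followed by a decidable condition. The $\Sigma^0_2$-complete problems remain undecidable even with an oracle for the halting problem.

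Our goal is to show that, for two objectives with two-cycle costs, the sets of sustaining weights have exactly the same collections of degrees as the $\Sigma^0_2$ sets. The feasible region is a fixed triangle, and the only free parameter is the ratio of the two weights.

To our knowledge, no earlier result in asymptotic linear programming establishes undecidability. Richardson's theorem [14] requires several variables or sines of nonlinear arguments, and neither is available here. The closest work concerns the signs of solutions of linear differential equations [1, 4]. From Chonev, Ouaknine, and Worrell [4] we borrow the device of sampling one oscillation at the period of another to detect Diophantine approximations. Whether some trajectory of a linear differential equation stays in a convex polyhedron is decidable [12]. Xia and Zhang [17] conjectured undecidability for a discrete-time analogue with polynomial constraints, which we do not address.

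Our encoding of machines by affine maps adapts Conway's [5]. Endrullis, Grabmayer, and Hendriks [7] determined the complexity of halting from every starting value for his programs. Storing computations in the digits attached to a quadratic irrational has a precedent in [9]. The new step is to force such digits, and to check them, by the eventual sign of one function.

The paper proceeds as follows. Section 2 proves the main theorem, and Section 3 gives its economic meaning. Section 4 imposes Assumption 1, removes the constant $\kappa$, and treats the decidable cases.

## 2 The Main Result

We first bound the difficulty of the problem from above. We then pass from a $\Sigma^0_2$ set to a machine, from the machine to affine maps, and from these maps to a cost function.

**Lemma 2.1.** *Suppose that $A$ and $b$ are constant and rational, that the feasible region is nonempty and bounded, and that the entries of $C$ are two-cycle functions. Then the weights sustaining $x_j$ form a union of compact sets $S_1,S_2,\dots$ whose complements are effectively open, uniformly in the index and the data. The sustaining problem for such data is in $\Sigma^0_2$. The same holds with $\kappa$ replaced by $1$.*

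*Proof.* We may assume that some vertex has $x_j>0$. Let $\gamma(w,t)$ be the least cost of such a vertex minus the least cost of any vertex. This is a computable continuous function, and $j\in B(w,t)$ if, and only if, $\gamma(w,t)\le0$. Take

$$S_k=\{w\in[1/k,k]^q:\gamma(w,t)\le0\text{ for all rational }t\ge k\}.$$

We can enumerate rational open boxes whose union is the complement of $S_k$. If $S_k$ is empty, finitely many of them cover $[1/k,k]^q$, and we eventually detect this. So the statement that some $S_k$ is nonempty is in $\Sigma^0_2$. $\square$

A *counter machine* has finitely many states and finitely many counters with values in $\mathbb N$. In each state it does one of four things: increments a counter, tests a counter for zero and decrements it if it is positive, chooses freely between two distinct next states, or halts. A *run* may start from any state and any counter values.

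**Lemma 2.2.** *From a $\Sigma^0_2$ set $Z$ we can compute a counter machine whose infinite runs have exactly the degrees of the members of $Z$.*

*Proof.* Let $Z$ be given by (1). Code binary strings bijectively by natural numbers, so that $0$ is the empty string and appending a bit $a$ changes $s$ to $2s+1+a$. The machine keeps two counters $k$ and $s$ and repeats the following round. It chooses a bit, appends it to the string coded by $s$, and halts unless $R(k,\sigma)$ holds for every prefix $\sigma$ of the new string.

Apart from the choice of the bit, a round is primitive recursive. It can therefore be written with nested bounded loops [11], and we let it clear its work counters before using them. On a counter machine, each loop decrements a counter that its body does not touch. This includes the loops used for clearing and copying. By induction on the nesting, a round ends in finitely many steps, wherever it is entered and whatever the counters contain.

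Hence an infinite run reaches the start of a round, with some $k$ and some string $\sigma_0$. The string $\sigma_0$ followed by the bits chosen afterward is a member of $Z$, and it has the same degree as the run. Conversely, each member of $Z$ arises in this way from $s=0$ and a suitable $k$. $\square$

Let $\Psi_0$ and $\Psi_1$ be finite sets of affine maps $\psi(e)=\alpha e+\beta$. An **orbit** is a sequence of integers $(e_i)_{i\ge i_0}$ that tends to $+\infty$ and satisfies

$$e_{i+1}=\psi(e_i)\quad\text{for some }\psi\in\Psi_{i\bmod 2}.$$

The next lemma arranges that integrality alone enforces the rules of the machine.

**Lemma 2.3.** *From a counter machine we can compute $\Psi_0$, $\Psi_1$, and an odd positive integer $D$ such that:*

1. *every map has $\alpha\ge2$ and $D\alpha,D\beta\in\mathbb Z$;*
2. *if $e$ and $\psi(e)$ are both integers, then $6$ divides $\psi(e)$;*
3. *the orbits have exactly the degrees of the infinite runs.*

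*Proof.* Choose distinct primes $\ell_1,\ell_2,\dots$, one for each counter, and a further prime $S$ larger than the number of states. Take all of them to be at least $5$, and let $m$ be their product. Fix a prime $\Pi>m$, and put $D=m\Pi$.

Label the states by distinct nonzero residues modulo $S$, and regard the unused residues as halting states. A positive integer $e$ represents the configuration whose state is $e\bmod S$ and whose $j$th counter is the exponent of $\ell_j$ in $e$. Every configuration is represented, and the residue $r=e\bmod m$ determines the available moves.

Consider a move from state $s$ to state $s'$ that changes counter $j$ by $\epsilon\in\{-1,0,1\}$. By the Chinese remainder theorem there is an integer $h\ge12\Pi$ with

$$h\equiv0\pmod{36},\qquad h\equiv1\pmod{\Pi m/S},\qquad h\ell_j^{\epsilon}s\equiv s'\pmod S.$$

Multiplication by $f=h\ell_j^\epsilon$ performs the move. For $0\le r<m$, let $F_r$ be the set of multipliers of the moves available at residue $r$. Let $\Psi_0$ consist of the maps

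$$\psi_r(e)=\frac{6\Pi(e-r)}{m}+6r,$$

and let $\Psi_1$ consist of the maps

$$f\psi_r^{-1}(e)=\frac{fm}{6}\cdot\frac{e-6r}{\Pi}+fr,\qquad f\in F_r .$$

Here $fm/6$ is a multiple of $6$ that is prime to $\Pi$, and $fr$ is a multiple of $6$. Property 1 follows from this and the choice of $h$.

For an integer $e$, the value $\psi_r(e)$ is an integer exactly when $e\equiv r\pmod m$. In that case it is divisible by $6$ and congruent to $6r$ modulo $\Pi$. The value $f\psi_r^{-1}(e)$ is an integer exactly when $e\equiv6r\pmod\Pi$, and then it is also divisible by $6$. This proves property 2.

The numbers $6r$ are distinct modulo $\Pi$. So two consecutive integer steps, the first from $\Psi_0$, take $e$ to $fe$ with $f\in F_{e\bmod m}$, and every such $f$ is possible. Thus the even-indexed terms of an orbit eventually trace an infinite run, and every infinite run is traced by an orbit. Given finitely many initial terms, each computes the other. $\square$

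We now turn to the geometry. Fix $\theta\in\mathbb R$, and put $t_n=\theta+\pi n$ and $\rho=\varphi\theta/\pi$. The **grid** of $\theta$ consists of the points

$$(X,Y)=(p+n/\varphi,\ \rho+\varphi n-p),\qquad n,p\in\mathbb Z .$$

The **color** of such a point is $p\bmod2$. Since $(p+n/\varphi)(\varphi n-p)=n^2+np-p^2$, two distinct grid points satisfy

$$|X-X'|\,|Y-Y'|\ge1.\tag{2}$$

On differences of grid points, the substitution $(n,p)\mapsto(n+p,n+2p)$ multiplies the first coordinate by $\varphi^2$ and the second by $\varphi^{-2}$. Starting from $(n,p)=(0,1)$, we find that the grid is invariant under translation by

$$v_k=(\varphi^k,-\varphi^{-k}),\qquad k\text{ even}.$$

The substitution has order three modulo $2$, so adding $v_k$ changes the color whenever $6$ divides $k$. In what follows, implied constants may depend on $\theta$ and on the maps.

The proof of the next lemma uses the classical digit expansion in base $\varphi^2$; see [13].

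**Lemma 2.4.** *For every $\theta$ there is a constant $K\ge0$ such that the grid has points with arbitrarily large $X$ and $0<XY\le1+K/X$.*

*Proof.* Take a grid point $P_0$ with $0<Y_0\le1$. For $k=0,2,4,\dots$, define grid points $P_k=(X_k,Y_k)$ by

$$\xi_k=\varphi^{-k}(X_k-X_0),\quad \eta_k=\varphi^kY_k,\quad \delta_k=\lceil\eta_k\rceil-1,\quad P_{k+2}=P_k+\delta_kv_k.$$

Then $\xi_{k+2}=(\xi_k+\delta_k)/\varphi^2$ and $\eta_{k+2}=\varphi^2(\eta_k-\delta_k)$. We claim that $(\xi_k,\eta_k)$ always lies in one of the rectangles

$$\Omega_1=[0,1/\varphi]\times(0,\varphi^2],\qquad\Omega_2=[0,1]\times(0,\varphi].$$

This holds for $k=0$, and the three possible digits preserve it.

- A step with $\delta_k=0$ ends in $\Omega_1$.
- A step with $\delta_k=1$ takes a point of either rectangle to the same rectangle.
- A step with $\delta_k=2$ starts in $\Omega_1$. It ends in $\Omega_2$, because $2+1/\varphi=\varphi^2$.

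Since $Y_k$ is positive and tends to zero, infinitely many digits are nonzero, and $X_k\to\infty$. Also $X_k=O(\varphi^k)$ and $X_kY_k=\xi_k\eta_k+O(\varphi^{-k})$. It therefore suffices to show that $\xi_k\eta_k\le1+O(\varphi^{-k})$ infinitely often.

If $\delta_k=0$, then $\xi_k\eta_k\le1$. So suppose that the digit $0$ eventually stops appearing. From then on, a point in $\Omega_2$ has digit $1$ and remains in $\Omega_2$. A digit $2$ leads to $\Omega_2$, so all digits are eventually $1$. Each step now multiplies the bounded quantity $\eta_k-\varphi$ by $\varphi^2$, which forces $\eta_k=\varphi$. Each step also divides $\xi_k-1/\varphi$ by $\varphi^2$. Hence $\xi_k\eta_k=1+O(\varphi^{-k})$. $\square$

Next we build a function that tests these points. Fix $\Psi_0$, $\Psi_1$, and $D$ as in Lemma 2.3, and let $d$ be an odd integer larger than every slope. Write

$$c=\cos\varphi t,\qquad Q=\tau\tan\varphi t .$$

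For $\chi\in\{0,1\}$ and $\psi(e)=\alpha e+\beta$ in $\Psi_\chi$, choose a rational $\gamma_\psi$ within one percent of $\pi^{(\alpha-1)D}\varphi^{\beta D}$, and set

$$R_\psi=\gamma_\psi\,Q^D\tau^{(\alpha-1)D},\qquad L_\psi=(R_\psi-1)^2+\bigl(c-(-1)^\chi\bigr)^2-\tfrac1{16}.$$

With the product taken over both sets of maps, let

$$H=(2Q+1)\,\bigl(1-\tau^{d-1}(Q-1)^d\bigr)\prod_\psi L_\psi .\tag{3}$$

For $\tau>0$, the first two factors are both positive on the band

$$-\tfrac12<Q<1+\tau^{-1+1/d},\tag{4}$$

and they have opposite signs outside its closure. Finally let $g(t)=c^EH$, where $E$ is even and exceeds the degree of $H$ in $Q$. After the denominators cancel, $g$ is a two-cycle function. It has the sign of $H$ when $c\ne0$, and it vanishes when $c=0$.

We call $\theta$ **admissible** if $g(t_n)\le0$ for all large $n$.

Take a grid point with $X$ large and $|Y|<1/2$, and evaluate everything at the corresponding time $t_n$. Since $\varphi t_n=\pi(p+Y)$ and $X+Y=\rho+\sqrt5\,n$, we have

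$$c=(-1)^p\cos\pi Y,\qquad \pi\tau=X+O(1),\qquad Q=\tau\tan\pi Y.$$

The second relation is the reason for our choice of $\kappa$. It follows that $Q$ has the sign of $Y$ and that

$$|Q|\ge|XY|\,\bigl(1-O(1/X)\bigr).\tag{5}$$

If moreover $|XY|\le3$, then

$$Q=XY\bigl(1+O(1/X)\bigr),\qquad R_\psi=(1+\varepsilon)\,(YX^\alpha\varphi^\beta)^D\ \text{ with }|\varepsilon|\le0.02.\tag{6}$$

A **chain** consists of an orbit $(e_i)$ and grid points $P_i=(X_i,Y_i)$ of color $i\bmod2$ such that

$$P_{i+1}=P_i+v_{e_{i+1}}\qquad\text{and}\qquad Y_i\to0 .$$

Since all slopes are at least $2$, we have $e_{i+1}-e_i\to\infty$. A chain therefore satisfies

$$X_i\sim\varphi^{e_i},\qquad Y_i=\sum_{j>i}\varphi^{-e_j}\sim\varphi^{-e_{i+1}}.\tag{7}$$

**Lemma 2.5.** *If the grid of $\theta$ contains a chain, then $\theta$ is admissible.*

*Proof.* Let $n$ be large. We may assume that $c\ne0$ at $t_n$, so there is a $p$ for which the grid point $P=(X,Y)$ has $|Y|<1/2$. We show that $H<0$.

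Suppose first that $P=P_i$. By (6) and (7), $Q$ is close to $0$, so it lies in the band (4). Also $c$ is close to $(-1)^i$, so $L_\psi>0$ for the maps in $\Psi_{(i+1)\bmod2}$. For $\psi\in\Psi_{i\bmod2}$, the number $R_\psi$ is within three percent of

$$\varphi^{D(\psi(e_i)-e_{i+1})},$$

which is an integer power of $\varphi$. Hence $L_\psi<0$ if $\psi(e_i)=e_{i+1}$, and $L_\psi>0$ otherwise. Distinct affine maps agree at most once, so for large $i$ exactly one factor of (3) is negative.

Now suppose that $P$ is not on the chain. By (2), $X_i<X<X_{i+1}$ for some large $i$. Put

$$u=\varphi^{e_{i+1}},\qquad \xi=(X-X_i)/u\in(0,1),\qquad \eta=u(Y-Y_{i+1}).$$

Applying (2) to $P$ and each of $P_i$ and $P_{i+1}$ gives

$$\xi|\eta-1|\ge1,\qquad(1-\xi)|\eta|\ge1 .$$

In particular $|\eta|>1$.

If $\eta>1$, then $Y>Y-Y_i\ge1/(X-X_i)$, and so $XY>1+X_i/X$. By (5), $Q\ge1+(X_i-O(1))/X$. By (7), $X<X_{i+1}=O(X_i^{a})$, where $a<d$ is the largest slope. Thus $X_i/X^{1/d}\to\infty$, and $Q$ lies strictly above the band.

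If $\eta<-1$, then

$$\xi|\eta|\ge\max\Bigl\{1-\xi,\ \frac{\xi}{1-\xi}\Bigr\}\ge\frac1\varphi .$$

Since $uY_{i+1}\to0$, we get $Y<0$ and $XY\le\xi(\eta+uY_{i+1})<-0.6$. By (5), $Q$ lies strictly below the band.

In both cases $|Q|>1/2$, so every $|R_\psi|$ is large and every $L_\psi$ is positive. The first two factors of (3) have opposite signs, and again $H<0$. $\square$

**Lemma 2.6.** *If $\theta$ is admissible, then its grid contains a chain.*

*Proof.* With $K$ from Lemma 2.4, call a grid point *marked* if $X>0$ and $-0.49\le XY\le1+K/X$. There are marked points with arbitrarily large $X$.

At a marked point with $X$ large, (6) places $Q$ in the band (4). Since $c\ne0$ and $g\le0$ there, some $L_\psi$ is nonpositive. This means that $c$ is within $1/4$ of $(-1)^\chi$ and that $R_\psi$ is within $1/4$ of $1$. So, for some $\psi\in\Psi_\chi$, where $\chi$ is the color of the point,

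$$0.73<(YX^\alpha\varphi^\beta)^D<1.28 .\tag{8}$$

Because $D$ is odd and $\alpha\ge2$, it follows that $Y>0$ and $XY=O(1/X)$.

Let $P$ be such a point. The endpoints of the interval $[1-1/\sqrt5,\,1+1/\sqrt5]$ have ratio $\varphi^2$, so there is an even $k$ for which $\eta=\varphi^kY$ lies in this interval. Then $\xi=\varphi^{-k}X=XY/\eta$ is $O(1/X)$. The grid point

$$P+v_k=\bigl(\varphi^k(1+\xi),\ \varphi^{-k}(\eta-1)\bigr)$$

has first coordinate at least $2X$. The product of its coordinates has absolute value at most $(1+\xi)/\sqrt5<0.49$. So it is marked as well.

Repeating this step gives marked points $P_i$ and even integers $e_i\to\infty$ with $P_{i+1}=P_i+v_{e_{i+1}}$. Along this sequence $\xi\to0$. Also $\eta\to1$, since $(1+\xi)(\eta-1)=X_{i+1}Y_{i+1}\to0$. Hence

$$X_i\sim\varphi^{e_i}\qquad\text{and}\qquad Y_i\sim\varphi^{-e_{i+1}}.$$

For large $i$, the map $\psi$ supplied by (8) at $P_i$ therefore satisfies

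$$0.7<\varphi^{D(\psi(e_i)-e_{i+1})}<1.3 .$$

The exponent is an integer, so it is zero. Thus $e_{i+1}=\psi(e_i)$. By Lemma 2.3, $6$ divides $e_{i+1}$, so the colors alternate. We obtain a chain by discarding the first terms and, if necessary, shifting the index by one. $\square$

It remains to let the weight choose the sampling times. We use the triangle

$$x_1+x_2+x_3=1,\qquad x_4=x_1+x_2,\qquad x\ge0.\tag{9}$$

**Theorem 2.7.** *Consider programs with two objectives, two-cycle costs, and feasible region (9).*

1. *From any $\Sigma^0_2$ set $Z$ we can compute such a program in which the weights sustaining $x_4$ have exactly the degrees of the members of $Z$. If $Z\neq\emptyset$, these weights are dense in the positive quadrant.*
2. *Conversely, for every such program, the weights sustaining $x_4$ have exactly the degrees of the members of some $\Sigma^0_2$ set.*
3. *The sustaining problem for these programs is $\Sigma^0_2$-complete.*
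4. *There is such a program in which $x_4$ is sustained by a dense set of weights, but by no computable weight.*

*Proof.* Construct $g$ from $Z$ by means of Lemmas 2.2 and 2.3. By Lemmas 2.5 and 2.6, $\theta$ is admissible if, and only if, its grid contains a chain.

Suppose that it does. By (7),

$$\rho=p-\varphi n+\sum_{j>i}\varphi^{-e_j},\tag{10}$$

where $(n,p)$ are the integers that define $P_i$. So the orbit computes $\theta$. In the other direction, for large $i$ the integer $e_{i+1}$ is within $1/4$ of $-\log_\varphi Y_i$. Starting from one such $P_i$, we can compute the rest of the chain from $\theta$. Hence $\theta$ has the degree of the orbit.

Conversely, take any orbit, an even index $i$ of it, any integer $n$, and any even integer $p$. Then (10) defines a grid that contains a chain with a tail of this orbit. The numbers $p-\varphi n$ so obtained are dense in $\mathbb R$. We conclude that the admissible numbers in any nonempty open interval have exactly the degrees of the members of $Z$.

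Let $N\ge1$ exceed the degree of $g$ in $\tau$, and put

$$C(t)=\begin{bmatrix}g+\tau^N\sin t& g-\tau^N\sin t&0&0\\ g-\tau^N\cos t& g+\tau^N\cos t&0&0\end{bmatrix}.$$

Write $w=\|w\|(\cos\theta,\sin\theta)$ with $0<\theta<\pi/2$, so that $w$ and $\theta$ have the same degree. The three vertices of (9) have costs $h_+$, $h_-$, and $0$, where

$$h_\pm(w,t)=(w_1+w_2)\,g(t)\pm\tau^N\|w\|\sin(t-\theta).$$

Thus $4\in B(w,t)$ if, and only if, $\min\{h_+,h_-\}\le0$, that is,

$$(w_1+w_2)\,g(t)\le\tau^N\|w\|\,|\sin(t-\theta)|.\tag{11}$$

If (11) holds for all large $t$, then taking $t=t_n$ shows that $\theta$ is admissible. Now let $\theta$ be admissible, and let $t_n$ be a sampling time nearest to a large $t$. Since $g'(t)=O(\tau^{N-1})$,

$$g(t)\le g(t_n)+O(\tau^{N-1})\,|t-t_n|\le O(\tau^{N-1})\,|\sin(t-\theta)|,$$

and (11) follows. So $w$ sustains $x_4$ exactly when $\theta$ is admissible. This proves part 1.

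For part 2, take the binary expansions of those $\xi\in(0,1)$ for which $(\xi,1-\xi)$ sustains $x_4$. By Lemma 2.1 they form an effective union of effectively closed sets, which is a $\Sigma^0_2$ set.

For part 3, let $R(k,\sigma)$ in (1) depend only on $k$ and the length of $\sigma$. Then $Z\ne\emptyset$ is an arbitrary $\Sigma^0_2$ statement. Part 1 gives hardness, and Lemma 2.1 gives membership.

For part 4, let $Z$ consist of the characteristic sequences of the sets that separate a pair of disjoint, computably enumerable, computably inseparable sets. This set has the form (1), is nonempty, and has no computable member [15]. $\square$

## 3 Economic Interpretations

We now return to the economy with heterogeneous labor in [3]. Each process turns goods and labor into goods. The rate of profit is $r(t)\ge0$, and the cost of a process is $1+r(t)$ times the value of its commodity inputs, plus its wage bill.

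A *long-period solution* at time $t$ consists of nonnegative prices, positive wages, and nonnegative intensities with the following properties: no process earns more than its cost, every process in use earns exactly its cost, every good is produced, and a given numeraire has value one. Since the numeraire fixes the scale, we prescribe only relative wages. We say that $w$ *sustains a process* if, for all large $t$, the process is used in some long-period solution with wages proportional to $w$.

Our economy has three goods, seven processes, and two kinds of labor. With $h_\pm$ and $N$ as in Section 2, let $h_0=\tau^{N+1}(w_1+w_2)$. Each process yields one unit of a single good.

| Process | Output | Commodity input | Wage bill |
|---|---|---|---|
| 1 | good 1 | none | $h_0+h_+$ |
| 2 | good 1 | none | $h_0+h_-$ |
| 3 | good 2 | none | $h_0+h_+$ |
| 4 | good 2 | none | $h_0+h_-$ |
| 5 | good 2 | none | $h_0$ |
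| 6 | good 3 | one unit of good 1 | $h_0$ |
| 7 | good 3 | one unit of good 2 | $h_0$ |

The wage bills are linear in $w$. Their coefficients are the labor requirements, which are two-cycle functions and are positive for large $t$.

**Theorem 3.1.** *Fix any rate of profit $r(t)\ge0$ and any nonzero, nonnegative numeraire. For the economies in the table, deciding whether some relative wage sustains process 6 is $\Sigma^0_2$-complete. The sustaining relative wages can have exactly the degrees of any given $\Sigma^0_2$ set. In one such economy they exist, but none is computable.*

*Proof.* Every good is produced, so its price equals the least cost of producing it. Up to the common scale, the prices for large $t$ are

$$p_1=h_0+\min\{h_+,h_-\},\qquad p_2=h_0+\min\{h_+,h_-,0\},$$

$$p_3=h_0+(1+r(t))\min\{p_1,p_2\}.$$

Conversely, these prices are positive, and after scaling they give a long-period solution in which every cheapest process is run. Process 6 can therefore be used if, and only if, $p_1\le p_2$. This is the condition $\min\{h_+,h_-\}\le0$, and Theorem 2.7 applies. $\square$

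The economy has no joint production, and its commodity coefficients never change. Moreover, multiplying all labor requirements by one positive function does not affect the choice of process. If we divide them by $\tau^{N+1}$, every labor requirement converges to $1$, and the theorem still holds.

## 4 Stability and Decidability Results

In this section we examine which features of the data are responsible for Theorem 2.7.

A *clause* is a statement $\min_k f_k(w,t)\le0$, where $f_1,f_2,\dots$ are finitely many linear forms in $w$. Given a finite list of clauses, we build a program as follows. Each clause has its own nonnegative variables $x_0,x_1,x_2,\dots$ that sum to one, with cost $0$ on $x_0$ and cost $f_k$ on $x_k$. One further variable $z\ge0$ has cost $0$ and satisfies $z\le1-x_0$ for every clause. Slack variables give the standard form.

The feasible region is a constant polytope. Since $z=0$ is always allowed, each clause is optimized separately. Hence $z$ is positive in some optimal solution if, and only if, all the clauses hold.

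We first show that stability of the multiple objective optimal partition does not help.

**Theorem 4.1.** *The sustaining problem is $\Sigma^0_2$-complete for a computable family of programs with four objectives, two-cycle costs, and one fixed polytope, all of which satisfy Assumption 1. In each of them the variable in question belongs to $B^{\rm molp}(t)$ for all large $t$. In one of them this variable is sustained, but by no computable weight.*

*Proof.* Let $W$ be the Cauchy matrix with entries $1/(a_i-b_j)$, where $(a_i)=(7,8,1,5)$ and $(b_j)=(0,2,4,6)$. All its minors are nonzero. For a weight $\tilde w\in\mathbb R^4$, write

$$W\tilde w=(w_1,w_2,u_1,u_2)^T.$$

The first two rows of $W$ are positive, so $w=(w_1,w_2)$ is a weight. At $\tilde w=(5,3,3,5)$ we have $u_1=u_2=0$. So the image of the positive orthant is an open set that contains $(w,0,0)$ for all $w$ in a nonempty open set $U$.

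Take $h_\pm$ from Theorem 2.7, put $M=N+2$, and define

$$f_1=u_1+\tau^{-M}h_+,\quad f_2=u_2+\tau^{-M}h_-,\quad f_3=u_1+w_1/\tau,\quad f_4=u_2+w_2/\tau .$$

We use the three clauses

$$\min\{\tau^Mf_1,\ \tau^{2M}f_2\}\le0,\qquad-\tau^{4M}f_3\le0,\qquad-\tau^{8M}f_4\le0 .$$

Suppose that $\tilde w$ sustains $z$. The last two clauses give $u_1,u_2\ge0$, and the first then gives $\min\{h_+,h_-\}\le0$ for all large $t$. So $w$ sustains $x_4$ in the program of Theorem 2.7. Conversely, if some weight sustains $x_4$, then by density some $w\in U$ does, and $W^{-1}(w,0,0)^T$ sustains $z$. This transfers parts 3 and 4 of Theorem 2.7.

For fixed $w\in U$ and large $t$, the choice $u_1=-w_1/(2\tau)$, $u_2=0$ comes from a positive weight and satisfies all three clauses. So $z$ belongs to $B^{\rm molp}(t)$.

It remains to verify Assumption 1. The cost matrix has four nonzero columns, one for each $f_j$. As linear forms, $f_1$ and $f_3$ tend to $u_1$, while $f_2$ and $f_4$ tend to $u_2$. Also

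$$\tau(f_3-f_1)\to w_1,\qquad \tau(f_4-f_2)\to w_2 .$$

Consider a minor of the cost matrix with columns $J\subseteq\{1,2,3,4\}$. Let $\nu$ be the number of the pairs $\{1,3\}$ and $\{2,4\}$ contained in $J$. After removing the powers of $\tau$ and subtracting within each such pair, we find that the minor equals

$$\tau^{d_J}\bigl(\Delta+o(1)\bigr),\qquad d_J=M\sum_{j\in J}2^{j-1}-\nu .$$

Here $\Delta$ is a minor of $W$ up to sign, so $\Delta\ne0$. Since $M\ge3$ and $\nu\le2$, different sets $J$ have different exponents $d_J$.

Now $A$ and $b$ are constant. By Laplace expansion, a nonconstant minor in Assumption 1 is a linear combination, with constant coefficients, of minors of the cost matrix having the same rows and different sets $J$. One term dominates, so the minor has no zeros for large $t$. $\square$

Take $Z=\emptyset$ and $u_1=u_2=0$ in this construction. Then $z$ can be positive at the large times with $\sin(t-\theta)=1$, but it is not sustained. Thus Assumption 1 alone does not even make the stabilization time $T(w)$ of [3] finite.

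Next we show that additional objectives can take the place of the constant $\kappa$.

**Theorem 4.2.** *Let the feasible region be a constant rational polytope, let the number of objectives be unrestricted, and let the costs be polynomials with rational coefficients in $t$, $\cos t$, $\sin t$, $\cos\varphi t$, and $\sin\varphi t$. The sustaining problem is $\Sigma^0_2$-complete, and in some instance sustaining weights exist but none is computable.*

*Proof.* Write $g(t)=\sum_{j=0}^{N-1}\kappa^jg_j(t)$, where the $g_j$ are of the permitted kind. The weight has components $w_1,w_2,\mu_0,\dots,\mu_{N-1}$. Our first clause is

$$\sum_j\mu_jg_j(t)\le t^N\,|w_1\sin t-w_2\cos t|.\tag{12}$$

Put $s(t)=t\sin\varphi t$. For each $j<N-1$, with $\lambda=\mu_{j+1}/\mu_j$, we also require that $1/5\le\lambda\le1/4$ and that

$$\lambda s\le\tfrac12\quad\text{or}\quad\lambda s\ge\tfrac32\quad\text{or}\quad|\lambda s-1|\le t^{-1}+t^2|\sin t|.\tag{13}$$

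After multiplying by $t\mu_j$ and splitting the absolute values, these requirements become clauses with permitted coefficients. Note that $1/5<\kappa<1/4$. We claim that they hold for all large $t$ if, and only if, $\lambda=\kappa$.

On the grid of $\theta=0$ the product $XY$ is an integer, and

$$\kappa s(\pi n)=(-1)^p(X+Y)\,\frac{\sin\pi Y}{\pi}.$$

Choose $p$ with $|Y|\le1/2$. If $|\kappa s(\pi n)|\le2$, then $Y=O(1/n)$, so $\kappa s(\pi n)$ is within $O(n^{-2})$ of an integer. Along the grid points $v_k$ with $6\mid k$ and $k\to\infty$, it tends to $1$. Since $\lambda/\kappa\in(1/2,3/2)$, condition (13) at those times forces $\lambda=\kappa$.

Conversely, let $\lambda=\kappa$, let $t$ be large with $1/2<\kappa s(t)<3/2$, and let $\pi n$ be nearest to $t$. If $|t-\pi n|\ge t^{-3/2}$, the last bound in (13) exceeds $1/2$. Otherwise

$$s(t)-s(\pi n)=O(t|\sin t|)=o(1).$$

The integer near $\kappa s(\pi n)$ is then $1$, and $|\kappa s(t)-1|=O(t^{-2}+t|\sin t|)$. So (13) holds in both cases, which proves the claim.

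A sustaining weight must therefore have $\mu_j=\kappa^j\mu_0$, and the left side of (12) is then $\mu_0g(t)$. By the argument following (11), clause (12) holds for all large $t$ exactly when the angle of $(w_1,w_2)$ is admissible. The result follows from Theorem 2.7 and Lemma 2.1. $\square$

Finally, the trend and both cycles are needed. The argument for one cycle parallels the treatment of a single frequency in [4].

**Theorem 4.3.** *Suppose that one of the following holds.*

1. *The entries of $A$, $b$, and $C$ are polynomials with rational coefficients in $\tau$, $\cos\omega t$, and $\sin\omega t$, for a single $\omega>0$.*
2. *The feasible region is a constant rational polytope, and the costs are two-cycle functions that do not involve $\tau$.*

*Then the weights sustaining $x_j$ form a semialgebraic set that can be computed from the data, and the sustaining problem is decidable. In case 1 we can also compute each $V^i$ and its dimension, and decide whether $T$ is bounded.*

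*Proof.* For case 1, let $\Phi(w,\tau,\zeta)$ be any semialgebraic condition, with $\zeta$ on the unit circle. We claim that $\Phi(w,\kappa t,e^{i\omega t})$ holds for all large $t$ if, and only if,

$$\exists\tau_0\ \forall\tau>\tau_0\ \forall\zeta:\ \Phi(w,\tau,\zeta).\tag{14}$$

Clearly (14) is sufficient. If it fails, then by semialgebraic choice and monotonicity [6] there is a continuous function $\zeta(\tau)$ that violates $\Phi$ for all large $\tau$ and converges as $\tau\to\infty$. It has a bounded continuous argument. By the intermediate value theorem, $e^{i\omega t}=\zeta(\kappa t)$ at arbitrarily large times. This proves the claim.

The statement $j\in B(w,t)$ is such a condition, and so is the statement that $LP(w,t)$ has a prescribed optimal partition. Quantifier elimination [16] applied to (14) therefore computes the sustaining weights and the sets $V^i$, and hence their dimensions. The function $T$ is bounded exactly when, for all large $t$, every weight lies in some $V^i$ and has the corresponding partition at time $t$. This is again a condition covered by the claim.

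In case 2, the function $\gamma$ of Lemma 2.1 is a continuous semialgebraic function of $w$ and $(e^{it},e^{i\varphi t})$. Every tail of this curve is dense in the torus. So $w$ sustains $x_j$ exactly when $\gamma\le0$ on the whole torus, and quantifier elimination applies. $\square$

## 5 Conclusion

We have shown that, for two-cycle costs over a fixed triangle, the ratio of two weights can be forced to record an infinite computation. The sets of sustaining weights have exactly the same collections of degrees as the $\Sigma^0_2$ sets. As a result, the existence of a sustaining weight is undecidable, and such weights may all be uncomputable. Both phenomena occur in a small economy without joint production and, with four objectives, under Assumption 1. Over a constant polytope, removing the trend or one cycle restores decidability.

Two cases are not settled here: programs with a single objective and two-cycle costs, and programs with two objectives and $\kappa$ replaced by $1$. Our weights also have very sparse expansions in base $\varphi$, so the results do not decide whether one can test for a whole open set of sustaining weights.
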